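# Posterior Resampling for the Convergence of Proximal-Based Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-based generative modeling (PGM) samples a Bayesian posterior by running a diffusion sampler whose denoiser is a proximal-gradient step. Zhang, Wang, and Liu bound its Wasserstein-1 error by $D_1e^{-m_\mu T}+D_2M+D_3\delta^{1/2}$ through a long analysis of the reverse-time stochastic differential equation (SDE). We give a short proof in discrete time. The PGM recursion becomes exact when the proximal step is replaced by a fresh posterior sample, so its discretization error is a centered, bounded noise. One weighted inequality then sums the errors. The only nonelementary input is Prékopa's theorem. The bound holds in Wasserstein-2, for all stepsizes and score errors, with explicit constants. We also show that a positive terminal noise level must enter these constants.

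## 1. Introduction

In a Bayesian inverse problem, a signal $x\in\mathbb R^d$ is recovered from data $y$ by sampling a posterior

$$
\pi(x)\propto\exp\{-\beta f_y(x)-g(x)\},\tag{1}
$$

where $f_y$ measures the misfit and $g$ is a possibly nonsmooth prior potential. Diffusion samplers (Ho et al., 2020) need the scores of Gaussian smoothings of $\pi$, which are rarely available. The PGM sampler of Zhang et al. (2026) uses the proximal operator of $g$ instead. Their main result, Theorem 4.3, bounds its error in terms of the horizon $T$, the score error $M$, and the largest stepsize $\delta$.

Their proof follows De Bortoli (2022). It estimates the score and its space and time derivatives, bounds the moments of the reverse processes, and controls a tangent process. It then applies the interpolation formula of Del Moral and Singh (2022) to a three-part drift error.

Shorter Wasserstein analyses exist for related samplers (Arsenyan et al., 2025; Beyler and Bach, 2025; Koike, 2026; Hiro, 2026). These still construct a continuous-time process and estimate stochastic integrals along it. The sampler itself is a finite recursion, which suggests the following question.

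*Can the convergence of PGM be read directly from its recursion?*

We show that it can, by coupling PGM with the resampling chain described by Reeves and Pfister (2025). The paper makes three contributions.

- **A proof without stochastic calculus.** We use no SDE, no time derivative of the score, and no regularity of the proximal map. No lemma of Zhang et al. (2026) is invoked.
- **A stronger estimate.** We obtain their bound in $\mathcal W_2$, with constants independent of $\beta$ and of the smoothness of $f_y$. The restrictions $\beta\ge2$, $M\le1/6$, and $\delta\le2\ln2$ in their appendix are not needed.
- **An account of the terminal noise.** Their schedule assumption forces a positive noise level at time zero. We isolate its contribution and show that it cannot be dropped. We also treat the variance-preserving schedule, which ends at zero noise.

## 2. Background

### 2.1. Gaussian Smoothing of the Posterior

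**Assumption 2.1** (Potential). In (1), $\beta>0$, the function $f_y$ is convex and differentiable, and $g$ is closed and convex with compact domain $\mathcal X$.

Set $R=\operatorname{diam}(\mathcal X)$ and $r=\max_{x\in\mathcal X}\|x\|$. For a random vector $V$, write $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$.

Let $X\sim\pi$ and $G\sim\mathcal N(0,I)$ be independent. For $\lambda>0$, let $p_\lambda$ be the density of $X+\sqrt\lambda\,G$. The conditional density of $X$ given $X+\sqrt\lambda\,G=z$ is

$$
\nu_{\lambda,z}(x)\propto\pi(x)\exp\Big\{\frac{\langle z,x\rangle}{\lambda}-\frac{\|x\|^2}{2\lambda}\Big\}.
$$

Denote its mean by $a_\lambda(z)\in\mathcal X$ and its covariance by $C_\lambda(z)$. Since $\mathcal X$ is compact, we may differentiate under the integral sign. This gives Tweedie's identities (Efron, 2011):

$$
\nabla\log p_\lambda(z)=\frac{a_\lambda(z)-z}{\lambda},\qquad \nabla a_\lambda(z)=\frac{C_\lambda(z)}{\lambda}.\tag{2}
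$$

### 2.2. Proximal Diffusion Sampling

Fix a signal schedule $\mu(t)\in(0,1]$ with $\mu(0)=1$ and a strictly increasing noise schedule $\lambda(t)\ge0$. Put $\sigma^2=\mu^2\lambda$, and let $\pi_t$ be the law of $\mu(t)X+\sigma(t)G$. On a grid $T=\tau_0>\dots>\tau_K=0$, define

$$
\mu_k=\mu(\tau_k),\qquad\lambda_k=\lambda(\tau_k),\qquad h_k=1-\frac{\lambda_{k+1}}{\lambda_k},\qquad\delta=\max_k(\tau_k-\tau_{k+1}).
$$

The index runs backward in time, so $\lambda_0=\lambda(T)$ and $\lambda_K=\lambda(0)$.

As in the analysis of Zhang et al. (2026), the trained network is the exact operator $\operatorname{Prox}_g^\lambda(z)=\arg\min_u\{g(u)+\|u-z\|^2/(2\lambda)\}$. The PGM denoiser is therefore

$$
P_\lambda(z)=\operatorname{Prox}_g^\lambda\big(z-\beta\lambda\nabla f_y(z)\big)\in\mathcal X.
$$

Let $\bar x_k$ be the PGM iterates, given by their equations (27)–(29). In the variables $z_k=\bar x_k/\mu_k$, those equations read

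$$
z_{k+1}=(1-h_k)z_k+h_kP_{\lambda_k}(z_k)+\sqrt{h_k\lambda_{k+1}}\,\xi_k,\tag{3}
$$

with independent $\xi_k\sim\mathcal N(0,I)$. The output is $\bar x_K=z_K$.

We allow any initial law with $s:=\|\bar x_0\|_{L^2}<\infty$. This includes their choice $\pi_\infty=\lim_{t\to\infty}\pi_t$. A standard Gaussian start has $s=\sqrt d$.

## 3. Coupling by Posterior Resampling

This section constructs an exact counterpart of (3) and bounds the distance between the two chains. Assumption 2.1 is in force throughout, and the proofs are in Appendix B.

### 3.1. Motivation: The Same Recursion Can Be Exact

Draw $Z_0\sim p_{\lambda_0}$ independently of $z_0$. Let $\mathcal F_k$ be generated by $z_0$, $Z_0$, and all draws made before step $k$. Given $\mathcal F_k$, draw $X_k\sim\nu_{\lambda_k,Z_k}$, and then draw $\xi_k$ independently of $(\mathcal F_k,X_k)$. Use this $\xi_k$ both in (3) and in

$$
Z_{k+1}=(1-h_k)Z_k+h_kX_k+\sqrt{h_k\lambda_{k+1}}\,\xi_k.\tag{4}
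$$

Up to scaling, this is the chain in Section 3 of Reeves and Pfister (2025).

**Lemma 3.1** (Exactness). *For every $k$, the vector $Z_k$ has the law of $X+\sqrt{\lambda_k}\,G$.*

Writing $\Delta_k=\|z_k-Z_k\|_{L^2}$, we obtain

$$
\mathcal W_2(\operatorname{Law}(\bar x_K),\pi)\le\Delta_K+\sqrt{d\lambda(0)}.\tag{5}
$$

The two recursions differ only in their middle terms, which we compare through the posterior mean. Replacing the sample by the mean produces a centered noise. Replacing the mean by the proximal step produces a bias of size

$$
\varepsilon_k=\|P_{\lambda_k}(z_k)-a_{\lambda_k}(z_k)\|_{L^2}.
$$

### 3.2. Propagation of the Error

Log-concavity prevents old errors from growing, and compact support makes them shrink at high noise levels.

**Lemma 3.2** (Posterior mean). *The map $a_\lambda$ is $\min\{1,R^2/\lambda\}$-Lipschitz, and $\operatorname{tr}C_\lambda(z)\le\min\{R^2,d\lambda\}$ for all $z$.*

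For a number $c\ge\max\{R^2,\lambda_K\}$, define

$$
\ell_k=\frac{c}{\max\{c,\lambda_k\}},\qquad v_k=\min\{R^2,d\lambda_k\}.
$$

Then $a_{\lambda_k}$ is $\ell_k$-Lipschitz for $k<K$, and $\ell_K=1$. Since $\ell_k\lambda_k=\min\{c,\lambda_k\}$ is nonincreasing in $k$, we have

$$
\ell_k\lambda_k\le c,\qquad(1-h_k)\ell_{k+1}\le\ell_k.\tag{6}
$$

**Proposition 3.3** (Error accumulation). *For any noise levels $\lambda_0>\dots>\lambda_K\ge0$,*

$$
\Delta_K\le3\ell_0\Delta_0+3\sum_{k<K}\ell_{k+1}h_k\varepsilon_k+3\Big(\sum_{k<K}\ell_{k+1}^2h_k^2v_k\Big)^{1/2}.\tag{7}
$$

The three terms are the initialization, score, and discretization errors.

## 4. Theoretical Results

We now evaluate (7) under the schedule condition of Zhang et al. (2026).

**Assumption 4.1** (Schedule). On $[0,T]$, we have $\lambda\le\bar\lambda$ and

$$
m_\mu\le-(\log\mu)'\le M_\mu\le\tfrac12,\qquad1\le m_\lambda\le(\log\lambda)'\le M_\lambda.
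$$

Integrating these inequalities gives

$$
\mu(t)\ge e^{-t/2},\qquad\lambda(t)\ge e^{t-u}\lambda(u)\quad(0\le u\le t\le T),\tag{8}
$$

$$
h_k\le1-e^{-M_\lambda(\tau_k-\tau_{k+1})}\le M_\lambda(\tau_k-\tau_{k+1}).\tag{9}
$$

As in their equation (31), the score error $M$ is any number such that

$$
\Big\|\nabla\log\pi_t(x)-\frac{\mu(t)P_{\lambda(t)}(x/\mu(t))-x}{\sigma^2(t)}\Big\|\le\frac{M(1+\|x\|)}{\sigma^2(t)}
$$

for all $x$ and all $t\in(0,T]$. By (2), with $x=\mu(t)z$, this is equivalent to

$$
\|P_{\lambda(t)}(z)-a_{\lambda(t)}(z)\|\le M\big(1/\mu(t)+\|z\|\big).\tag{10}
$$

Such a number exists: both points lie in $\mathcal X$, so $M=R$ is admissible. Our results hold for every admissible $M$.

The horizon $T$ is large enough once some $t_*\in[0,T]$ satisfies $\lambda(t_*)\ge R^2$. Fix such a time and set

$$
c=\lambda(t_*),\qquad A=(1+s)e^{t_*/2}+r+R+\sqrt{cd},
$$

$$
q(t)=e^{-\max\{t-t_*,0\}/2},\qquad q_k=q(\tau_k).
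$$

**Proposition 4.2** (A priori bounds). *Under Assumption 2.1, (8), and (10),*

$$
\ell_0\Delta_0\le Aq_0,\qquad\Delta_K\le R+Aq_0,\qquad\ell_k\varepsilon_k\le2AMq_k\quad(k<K).
$$

Combining Propositions 3.3 and 4.2 gives the main result. The details are in Appendix C.

**Theorem 4.3.** *Under Assumptions 2.1 and 4.1,*

$$
\begin{aligned}
\mathcal W_2(\operatorname{Law}(\bar x_K),\pi)\le{}&\sqrt{d\lambda(0)}+3Ae^{-(T-t_*)/2}\\
&+12AM_\lambda(t_*+2)\,M+6RM_\lambda\sqrt{(t_*+2)\,\delta}.
\end{aligned}\tag{11}
$$

*In particular, if $T\ge t_*:=\lambda^{-1}\big(R^2M_\lambda/(m_\lambda-M_\mu)\big)$, then*

$$
\mathcal W_1(\operatorname{Law}(\bar x_K),\pi)\le\mathcal W_2(\operatorname{Law}(\bar x_K),\pi)\le D_1e^{-m_\mu T}+D_2M+D_3\delta^{1/2},\tag{12}
$$

*where*

$$
D_1=W_e(\sqrt d+R),\qquad D_2=(1+W_et_*)W_\lambda,\qquad D_3=(1+W_et_*)(W_f+W_\mu),
$$

*and one may take*

$$
W_e=1+\sqrt{\bar\lambda}+\frac{3Ae^{t_*/2}}{\sqrt d+R},\qquad W_\lambda=24AM_\lambda,\qquad W_\mu=12RM_\lambda,\qquad W_f=0.
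$$

Inequality (12) is Theorem 4.3 of Zhang et al. (2026), with explicit values for the four bounded constants in its statement. These values depend only on $d,r,R,s,t_*,\bar\lambda$ and the logarithmic derivative bounds. Inequality (11) is sharper, since its coefficients involve neither $T$ nor $\bar\lambda$.

**The terminal noise.** Zhang et al. (2026) introduce $\lambda(t)$ as an integral that vanishes at zero. However, the bound $(\log\lambda)'\le M_\lambda$ forces $\lambda(0)>0$. Their Appendix G and their experimental schedule $\lambda(t)=e^{10t-8}$ both have $\lambda(0)>0$, and we read Assumption 4.1 in the same way.

The first term of (11) is then at most $\sqrt{d\bar\lambda}\,e^{-T/2}$, which is why it fits inside the first term of (12). It cannot be omitted.

**Proposition 4.4** (The terminal noise persists). *Take $d=1$, $\mathcal X=[-\frac12,\frac12]$, $f_y(x)=x^2/2$, and $g(x)=\alpha x^2/2$ on $\mathcal X$. Let $\mu(t)=e^{-t/2}$, $\lambda(t)=e^t$, and $\bar x_0\sim\pi_\infty=\mathcal N(0,1)$. Then $M=(2+\beta)/\alpha$ is admissible. For every $\beta$, every $T$, and every grid,*

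$$
\lim_{\alpha\to\infty}\mathcal W_1(\operatorname{Law}(\bar x_K),\pi)=\mathbb E|G|>0.
$$

This example satisfies Assumption 4.1 with $m_\mu=1/2$, $t_*=\ln2$, and $\bar\lambda=e^T$. If the constants in (12) are uniform in large $\alpha$ and small $\delta$, it forces $D_1\ge\sqrt{\bar\lambda}\,\mathbb E|G|$. The term $\sqrt{\bar\lambda}$ in our $W_e$ therefore has the right order. The formula for $W_e$ in Appendix G of Zhang et al. (2026) tends to zero with $T$ in this example, so that particular value cannot be retained.

The usual variance-preserving schedule does reach zero noise. It violates Assumption 4.1, but Propositions 3.3 and 4.2 still apply.

**Corollary 4.5** (No early stopping). *Under Assumption 2.1, let $\mu(t)=e^{-t/2}$ and $\lambda(t)=e^t-1$. Use a uniform grid with $\delta\le1/2$ and $T\ge\ln(1+\max\{1,R^2\})$. Then*

$$
\mathcal W_2(\operatorname{Law}(\bar x_K),\pi)\le C\Big(e^{-T/2}+M\ln(1/\delta)+\sqrt{\delta\ln(1/\delta)}\Big),
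$$

*where $C$ depends only on $d,r,R,s$.*

## 5. Conclusion

PGM and the exact reverse chain follow the same recursion, driven respectively by a proximal step and by a posterior sample. Comparing both with the posterior mean separates the error into a bias and a centered noise. The biases add up to $O(M)$, and the variances add up to $O(\delta)$. This proves the convergence theorem without a continuous-time process.

## References

Arsenyan, V., Vardanyan, E., and Dalalyan, A. S. Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. arXiv:2506.09681, 2025.

Beyler, E. and Bach, F. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.

De Bortoli, V. Convergence of denoising diffusion models under the manifold hypothesis. arXiv:2208.05314, 2022.

De Bortoli, V., Galashov, A., Guntupalli, J. S., Zhou, G., Murphy, K., Gretton, A., and Doucet, A. Distributional diffusion models with scoring rules. arXiv:2502.02483, 2025.

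Del Moral, P. and Singh, S. S. Backward Itô–Ventzell and stochastic interpolation formulae. *Stochastic Processes and their Applications*, 154:197–250, 2022.

Efron, B. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

Hiro, K. Intrinsic-dimension-dependent Wasserstein bounds for denoising diffusion probabilistic models. arXiv:2612.08948, 2026.

Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *Advances in Neural Information Processing Systems*, 33:6840–6851, 2020.

Koike, Y. Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069, 2026.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

Reeves, G. and Pfister, H. D. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

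Zhang, B., Wang, Z., and Liu, Y.-F. Proximal-based generative modeling for Bayesian inverse problems. *International Conference on Machine Learning*, 2026. arXiv:2605.13278.

## Outline of Appendices

(i) **Appendix A** identifies the ideas taken from earlier work and the limits of the result.

(ii) **Appendices B and C** contain the complete proof of Theorem 4.3.

(iii) **Appendix D** proves Proposition 4.4 and Corollary 4.5, which the theorem does not use.

## A. Related Works and Limitations

### A.1. Connections with Existing Analyses

**Posterior resampling.** The Gaussian step toward a clean sample in (4) appears in Ho et al. (2020). De Bortoli et al. (2025) train a model to supply that sample. Reeves and Pfister (2025) describe the resampling chain and observe that, under shared noise, it differs from a diffusion sampler only through the gap between sample and denoiser. They use this as intuition, and prove Kullback–Leibler bounds through information identities. We use the coupling itself to bound a Wasserstein distance.

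**Centered discretization errors.** Separating bias from centered error in $L^2$ is an established technique (Arsenyan et al., 2025; Beyler and Bach, 2025; Koike, 2026; Hiro, 2026). The summation in Step 3 of Appendix B.3 is a case of Lemma 5.4 of Hiro (2026), who points to earlier versions by Arsenyan et al. and Koike.

The closest analyses are those of Koike, who covers general log-concave targets, and Hiro, who studies the update (3) for a variance-preserving schedule and a Lipschitz learned denoiser. In both, the centered error is a time integral of a martingale along a diffusion. Here it is $h_k(X_k-a_{\lambda_k}(Z_k))$, which is centered by definition and bounded by $h_kR$.

**Stability.** Controlling error growth through posterior covariances is also standard; see Arsenyan et al. (2025) and Beyler and Bach (2025). The weight $\ell_ke^{1-\ell_k}$ used below treats the contractive and nonexpansive ranges together.

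### A.2. Limitations

The continuous-time analyses above reach first order in the stepsize under their own hypotheses. Our coupling gives the order $\delta^{1/2}$ of the PGM theorem. Like that theorem, our result requires convexity and compact support. It is stated in terms of $M$, and we make no claim that $M$ is small for a given problem.

## B. Properties of the Coupling

### B.1. Proof of Lemma 3.1

The claim holds for $k=0$. Suppose it holds for $k$. By the choice of $X_k$, the pair $(X_k,Z_k)$ has the law of $(X,X+\sqrt{\lambda_k}\,G)$. Hence $X_k\sim\pi$, and

$$
Z_{k+1}-X_k=(1-h_k)(Z_k-X_k)+\sqrt{h_k\lambda_{k+1}}\,\xi_k
$$

is a centered Gaussian vector independent of $X_k$. Its covariance is $\big((1-h_k)^2\lambda_k+h_k\lambda_{k+1}\big)I=\lambda_{k+1}I$. ∎

### B.2. Proof of Lemma 3.2

The theorem of Prékopa (1973) states that if $F(x,z)\ge0$ is jointly log-concave, then $z\mapsto\int F(x,z)\,dx$ is log-concave. Taking $F(x,z)=\pi(x)e^{-\|z-x\|^2/(2\lambda)}$ shows that $p_\lambda$ is log-concave. By (2),

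$$
C_\lambda-\lambda I=\lambda^2\nabla^2\log p_\lambda\preceq0.
$$

Also $\operatorname{tr}C_\lambda\le R^2$, because $\nu_{\lambda,z}$ is supported in $\mathcal X$ and has its mean there. These two facts give the trace bound and $0\preceq\nabla a_\lambda=C_\lambda/\lambda\preceq\min\{1,R^2/\lambda\}I$. ∎

### B.3. Proof of Proposition 3.3

All iterates are square integrable, since $P_{\lambda_k}$ and $X_k$ are bounded.

**Step 1: One iteration.** Abbreviate $a=a_{\lambda_k}$ and $P=P_{\lambda_k}$. Subtracting (4) from (3) gives

$$
z_{k+1}-Z_{k+1}=V_k-h_k\big(X_k-a(Z_k)\big),
$$

where

$$
V_k=(1-h_k)(z_k-Z_k)+h_k\big(a(z_k)-a(Z_k)\big)+h_k\big(P(z_k)-a(z_k)\big).
$$

The vector $V_k$ is $\mathcal F_k$-measurable, while $\mathbb E[X_k-a(Z_k)\mid\mathcal F_k]=0$. The two terms are therefore orthogonal in $L^2$. With $\rho_k=1-h_k+h_k\ell_k$, Lemma 3.2 yields

$$
\Delta_{k+1}^2\le(\rho_k\Delta_k+h_k\varepsilon_k)^2+h_k^2v_k.\tag{13}
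$$

**Step 2: The weight.** Since $\rho_k=\ell_k+(1-h_k)(1-\ell_k)$, inequality (6) gives

$$
\ell_{k+1}\rho_k\le\ell_k(1+\ell_{k+1}-\ell_k)\le\ell_ke^{\ell_{k+1}-\ell_k}.
$$

Thus $w_k=\ell_ke^{1-\ell_k}$ satisfies $w_{k+1}\rho_k\le w_k$. Multiplying (13) by $w_{k+1}^2$, we get

$$
(w_{k+1}\Delta_{k+1})^2\le(w_k\Delta_k+w_{k+1}h_k\varepsilon_k)^2+w_{k+1}^2h_k^2v_k.
$$

**Step 3: Summation.** For $x,u,b\ge0$, the triangle inequality in $\mathbb R^2$ gives $\sqrt{(x+u)^2+b^2}\le x+\sqrt{u^2+b^2}$. Induction on $n$ therefore shows that

$$
w_n\Delta_n\le w_0\Delta_0+\sum_{k<n}w_{k+1}h_k\varepsilon_k+\Big(\sum_{k<n}w_{k+1}^2h_k^2v_k\Big)^{1/2}.
$$

Take $n=K$, and use $w_K=1$ and $w_k\le3\ell_k$. ∎

## C. Convergence Results

### C.1. Proof of Proposition 4.2

By (8), we have $\ell_k\le q_k^2\le q_k$ and $q_k/\mu_k\le e^{t_*/2}$. Lemma 3.1 gives $\|Z_k\|_{L^2}\le r+\sqrt{d\lambda_k}$. Together with $\ell_k\lambda_k\le c$, these imply

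$$
\frac{\ell_k}{\mu_k}\le e^{t_*/2}q_k,\qquad\ell_k\|Z_k\|_{L^2}\le(r+\sqrt{cd})\,q_k.\tag{14}
$$

Since $\Delta_0\le s/\mu_0+\|Z_0\|_{L^2}$, the first claim follows.

Both $P_{\lambda_k}(z_k)$ and $X_k$ lie in $\mathcal X$, so (3) and (4) give $\Delta_{k+1}\le(1-h_k)\Delta_k+h_kR$. By induction, $\Delta_k\le R+(\lambda_k/\lambda_0)\Delta_0$. Since $\ell_k\lambda_k/\lambda_0\le c/\lambda_0=\ell_0$, it follows that

$$
\ell_k\Delta_k\le Rq_k+Aq_0.\tag{15}
$$

At $k=K$, this is the second claim.

Finally, (10) gives $\varepsilon_k\le M(1/\mu_k+\|Z_k\|_{L^2}+\Delta_k)$. By (14), (15), and $q_0\le q_k$,

$$
\ell_k\varepsilon_k\le M\big(e^{t_*/2}+r+\sqrt{cd}+R+A\big)q_k\le2AMq_k.\qquad∎
$$

### C.2. Proof of Theorem 4.3

Put $S=M_\lambda(t_*+2)\ge2$. In view of (5), inequality (11) follows from

$$
\Delta_K\le3Aq_0+12AMS+6R\sqrt{M_\lambda\delta S}.\tag{16}
$$

If $M_\lambda\delta>1/2$, the last term exceeds $R$. In that case (16) follows from $\Delta_K\le R+Aq_0$.

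Otherwise, (9) gives $h_k\le M_\lambda\delta\le1/2$, and (6) gives $\ell_{k+1}\le2\ell_k$. Because $q$ is nonincreasing, (9) also gives

$$
\sum_{k<K}h_kq_k\le M_\lambda\int_0^\infty q(t)\,dt=S.
$$

Using Proposition 4.2, $\ell_k^2\le q_k$, and $v_k\le R^2$, we find

$$
\sum_{k<K}\ell_{k+1}h_k\varepsilon_k\le4AMS,\qquad\sum_{k<K}\ell_{k+1}^2h_k^2v_k\le4R^2M_\lambda\delta S.
$$

Substituting these bounds and $\ell_0\Delta_0\le Aq_0$ into (7) proves (16), and hence (11).

For (12), the stated $t_*$ is allowed because $M_\lambda/(m_\lambda-M_\mu)\ge1$. By (8), $\lambda(0)\le\bar\lambda e^{-T}$. Since $m_\mu\le1/2$, the first two terms of (11) total at most

$$
\big(\sqrt{d\bar\lambda}+3Ae^{t_*/2}\big)e^{-T/2}\le D_1e^{-m_\mu T}.
$$

Since $W_e\ge1$, we have $\sqrt{t_*+2}\le t_*+2\le2(1+W_et_*)$. The last two terms of (11) are therefore at most $D_2M$ and $D_3\delta^{1/2}$. ∎

## D. The Terminal Noise

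### D.1. Proof of Proposition 4.4

Here $P_\lambda(z)$ is the projection of $(1-\beta\lambda)z/(1+\alpha\lambda)$ onto $\mathcal X$. As $\lambda\ge1$, we get $|P_\lambda(z)|\le(1+\beta)|z|/\alpha$.

The law $\nu_{\lambda,z}$ is a Gaussian centered at $z/(1+(\alpha+\beta)\lambda)$ and conditioned on $\mathcal X$. By Lemma 3.2, applied to the uniform law on $\mathcal X$, its mean is a 1-Lipschitz function of that center. By symmetry, the mean vanishes when the center does. Hence $|a_\lambda(z)|\le|z|/\alpha$, and (10) holds with $M=(2+\beta)/\alpha$.

Now fix $\beta$, $T$, and the grid, and let $\alpha\to\infty$. The iterates are bounded in $L^2$ uniformly in $\alpha$, because $|P_\lambda|\le1/2$. Each proximal term in (3) therefore tends to zero in $L^2$. Without those terms, the recursion starts from $z_0\sim\mathcal N(0,\lambda_0)$ and ends at $\mathcal N(0,\lambda_K)=\mathcal N(0,1)$, by the variance identity in Appendix B.1. Meanwhile $\pi$ converges in $\mathcal W_1$ to the point mass at zero. The distance thus tends to $\mathbb E|G|$. ∎

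### D.2. Proof of Corollary 4.5

Take $c=\max\{1,R^2\}$ and $t_*=\ln(1+c)$. Condition (8) holds because $e^{-t}\lambda(t)=1-e^{-t}$ is increasing.

We have $\lambda_k=e^\delta\lambda_{k+1}+e^\delta-1\le3\max\{c,\lambda_{k+1}\}$, so $\ell_{k+1}\le3\ell_k$. Moreover, $\lambda'=1+\lambda$ gives $h_k\lambda_k\le\delta(1+\lambda_k)$. Using $\lambda_k\ge\tau_k$ and (6), we obtain

$$
h_k\le\delta+\frac{\delta}{\tau_k},\qquad\ell_kh_k\lambda_k\le2c\delta.
$$

Here $\delta/\tau_k=1/(K-k)$. These terms sum to at most $1+\ln(1/\delta)$ over the indices with $0<\tau_k\le1$, and each remaining one is at most $\delta$. Therefore

$$
\sum_{k<K}h_kq_k\le S':=2(t_*+2)+1+\ln(1/\delta).
$$

Now combine (5), (7), and Proposition 4.2, using $v_k\le d\lambda_k$ and $\lambda(0)=0$. This gives

$$
\mathcal W_2(\operatorname{Law}(\bar x_K),\pi)\le3Ae^{-(T-t_*)/2}+18AMS'+3\sqrt{18cd\,\delta S'}.
$$

The claim follows because $\ln(1/\delta)\ge\ln2$. ∎
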